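# The Logarithmic Deterioration of the Generalization Error of the Two-Layer Neural Network Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wu and E guessed that two-layer neural networks share the resonance of the random feature model, in which the test error blows up as the number of parameters approaches the sample size. We prove this for the global minimizers of the training problem, for networks with Gaussian inputs, trained orthonormal inner weights and trained outer weights. As the ratio $\gamma$ of parameters to samples increases to $1$, the test error of the least squares solution diverges like $1/(1-\gamma)$, with the same constant as in linear regression. The rest of the linear picture changes. The training error is exponentially small in $1/(1-\gamma)$. Under a ridge penalty $1/t$, the height of the peak grows like $\log t$ instead of $\sqrt t$, with an explicit constant, and the peak lies on one side of $\gamma=1$. The proof reduces the non-convex problem to a Gaussian model, which we solve near the threshold.

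## 1 Introduction

Consider linear regression with $n$ samples and $\gamma n$ Gaussian features, and let $R_*$ be the best test error available in the model. For $\gamma<1$, least squares has training error $(1-\gamma)R_*$ and test error $R_*/(1-\gamma)$. Ma, Wu and E (2020) studied the corresponding resonance of the random feature model. They found that it develops slowly: along gradient descent, the test error stays below a power of the training time, uniformly in $\gamma$. They closed with the guess that two-layer networks resonate as well.

Once the inner weights are trained, the problem is non-convex and no fixed Gram matrix describes it. Here we determine its global minimizers near the threshold. The network has $m$ neurons in dimension $d$, with $1\ll m\ll d$ and $\gamma=md/n$. The role of time is played by the inverse $t$ of the ridge penalty. The activation enters through one number $\kappa\ge2$, which is $\pi/(\pi-2)$ for ReLU. The table summarizes the results, with the first three rows referring to $\gamma\uparrow1$.

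| | Linear regression | Two-layer network |
|---|---|---|
| Test error at $t=\infty$ | $R_*/(1-\gamma)$ | $R_*/(1-\gamma)$ |
| Training error at $t=\infty$ | $(1-\gamma)R_*$ | $(1-\gamma)R_*\,(\gamma/\kappa)^{\gamma/(1-\gamma)}$ |
| $t$ needed to reach that test error | of order $(1-\gamma)^{-2}$ | $\kappa^{(1+o(1))/(1-\gamma)}$ |
| Height of the peak for large $t$ | of order $\sqrt t$ | $R_*\log t/\log\kappa$ |
| Test error at $\gamma=1$ as $t\to\infty$ | diverges | bounded |

So the resonance is present, and the deterioration is exponentially slower than in the linear case. We call this **logarithmic deterioration**. The last column follows from one formula for the smallest training error that is compatible with a given test error (Theorem 1).

Two restrictions apply throughout. The inner weights are constrained to be orthonormal, and $t$ indexes the regularization path, not a gradient descent trajectory.

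## 2 Related work

The peak was observed by Advani and Saxe (2017), Belkin et al. (2019) and Spigler et al. (2019). It is well understood for models that are linear in their parameters (Hastie et al., 2022; Mei and Montanari, 2022; Holzmüller, 2021; Defilippis et al., 2024). Lazily trained networks are treated by Montanari and Zhong (2020).

Less is known when features are learned. Singh et al. (2022) relate the test error to the smallest Hessian eigenvalue, under assumptions on the trained network. Quadratic activations, where the network is a low-rank matrix model, are analyzed by Erba et al. (2025) and Martin et al. (2026). Montanari and Zhou (2024, 2026) consider a fixed number of neurons and characterize what message passing algorithms achieve. We know of no earlier rigorous determination of the peak at $md\approx n$ for global minimizers with a general activation and growing width.

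Our Gaussian model is a system of random nonlinear equations of the kind studied by Fyodorov (2019), Urbani (2023) and Montanari and Subag (2023). The last paper is the closest to ours. It bounds the satisfiability threshold, and the second moment computation in Step 2 of Appendix B.3 is an analogue of theirs. It compares the Gaussian model with neural networks numerically, and Montanari and Urbani (2025) use such a model as a proxy for two-layer networks. We prove the equivalence for the optimal value. We also find that value on the unsatisfiable side to relative accuracy $1+o(1)$ near the threshold, which the plain second moment does not give. The number $\kappa$ is familiar from counts of real zeros of random systems (Shub and Smale, 1993; Subag, 2023).

We borrow several techniques. The sample-by-sample replacement with a polynomial approximation follows Montanari and Saeed (2022). The transfer from a planted model follows Achlioptas and Coja-Oghlan (2008). The use of concentration to upgrade a subexponential probability goes back to Frieze (1990).

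## 3 Heuristic study

Let $x\sim N(0,I_d)$. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $\|z\|_n=|z|/\sqrt n$ for $z\in\mathbb R^n$. Applied to a function, $\|\cdot\|_n$ refers to its values on the $n$ independent training samples.

**Assumption 3.1.** The activation $\sigma$ is Lipschitz. Its coefficients in the orthonormal Hermite basis satisfy $\hat\sigma_0=\hat\sigma_1=0$, $\sum_k\hat\sigma_k^2=1$ and $\sum_kk^{5/4}\hat\sigma_k^2<\infty$.

Let $\mathbb O=\{B=[b_1,\dots,b_m]\in\mathbb R^{d\times m}:B^TB=I\}$. A *network* is a function
$$
f(x)=a_0+w^Tx+g_{a,B}(x),\qquad g_{a,B}(x)=\sum_{j=1}^ma_j\sigma(b_j^Tx),\qquad B\in\mathbb O .
$$
All of $a_0,w,a,B$ are trained. Note that $\|f\|^2=a_0^2+|w|^2+|a|^2$.

Because of the affine term, the normalization of $\sigma$ does not change the class of networks. ReLU corresponds to $\sigma(z)=(|z|-\sqrt{2/\pi})/\sqrt{1-2/\pi}$, for which $\hat\sigma_k^2=O(k^{-5/2})$. Leaky ReLU, tanh and softplus are also covered. Put
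$$
\kappa=\|\sigma'\|^2=\sum_kk\hat\sigma_k^2\ge2 .
$$

Let $R(f)=\|y-f\|^2$ and $\hat R(f)=\|y-f\|_n^2$ be the test and training errors.

**Assumption 3.2.** The label $y$ is a fixed Lipschitz function of the first $d_*$ coordinates of $x$ and of an independent standard Gaussian vector $\zeta$. The infimum $R_*$ of $R(f)$, over networks of all widths and all dimensions $d\ge d_*$, is positive.

Thus $R_*$ may come from noise, from approximation error, or from both. Let $U(f)=R(f)-R_*$. For $t\in(0,\infty]$, let $\hat f_t$ be any minimizer of
$$
\hat R(f)+\frac1t\left(a_0^2+|w|^2+|a|^2\right).
$$

We always work in the limit
$$
m\to\infty,\qquad m/d\to0,\qquad md/n\to\gamma\in(0,\infty),
$$
and "w.h.p." means with probability tending to one in this limit. The number of parameters is $(1+o(1))md$. For $\gamma<1$ define
$$
\varepsilon=1-\gamma,\qquad A=\frac{\varepsilon^2}{e}\Big(\frac\gamma\kappa\Big)^{\gamma/\varepsilon},\qquad E(U)=A\,U\exp\Big(\frac{R_*}{\varepsilon U}\Big).
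$$
We will often use
$$
\varepsilon\log A=2\varepsilon\log\varepsilon-\varepsilon+\gamma\log(\gamma/\kappa)\longrightarrow-\log\kappa\qquad(\varepsilon\to0).\tag{1}
$$

The following picture explains the function $E$. It is not used in the proofs. Suppose a few neurons learn the target and leave a residual of mean square $R_*$. Give the other neurons outer weights $\sqrt{U/m}$, so that they add $U$ to the test error. As their inner weights vary, their outputs on the training set, divided by $\sqrt U$, sweep out a highly folded surface of codimension $\varepsilon n$ in $\mathbb R^n$. Training looks for the sheet of this surface nearest to the rescaled residual, which has mean square $s=R_*/U$.

A volume count suggests that the number of sheets within distance $\rho\sqrt n$ is
$$
\exp\Big\{\frac n2\big(\varepsilon\log(\rho^2/A)-s\big)\Big\}.
$$
The nearest sheet should therefore have $\rho^2=Ae^{s/\varepsilon}$, which gives training error $U\rho^2=E(U)$. Increasing $U$ magnifies the remaining error, but it also moves the rescaled residual toward the origin, where the sheets are denser. The two effects balance at $U=R_*/\varepsilon$.

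## 4 Theoretical analysis

Assumptions 3.1 and 3.2 are in force from now on. Constants $c,C$ may depend on the activation and on the label function. They do not depend on $\varepsilon$ or $t$.

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is $\varepsilon_0>0$ such that the following hold when $0<\varepsilon\le\varepsilon_0$.*

*(a) W.h.p., every network satisfies $\hat R(f)\ge(1-\eta)\,E\big(\max\{U(f),5R_*\}\big)$.*

*(b) For each fixed $U\ge5R_*$, w.h.p. some network satisfies $U\le U(f)\le(1+\eta)U$ and $\hat R(f)\le(1+\eta)E(U)$.*

The proof goes through a Gaussian model. Let $G:L^2\to\mathbb R^n$ be the random linear map whose coordinates are independent centered Gaussian processes with $\mathbb E(Gf)_i(Gf')_i=\langle f,f'\rangle$. For a function $h(x,\zeta)$ and a number $v\ge0$, define
$$
D(a,h)=\min_{B\in\mathbb O}\|g_{a,B}-h\|_n,\qquad \mathcal D(a,v)=\mathbb E\min_{B\in\mathbb O}\|Gg_{a,B}-\sqrt v\,\mathbf 1\|_n .
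$$
By scaling, $\mathcal D(a,v)=|a|\,\mathcal D(a/|a|,v/|a|^2)$. Appendix A.1 shows that
$$
|\mathcal D(a,v)-\mathcal D(a',v')|\le C|a-a'|+|\sqrt v-\sqrt{v'}|.\tag{2}
$$

Call a pair $(a,h)$ *$K$-admissible* if:

- $|a|$, $\|h\|$ and the Lipschitz constant of $h$ are at most $K$;
- $h$ depends on $x$ only through its projection on a subspace $H$ with $\dim H\le m$ and $(1+\dim H)\|a\|_\infty^2\le K/\log m$.

The next two propositions are proved in Appendices A and B.

**Proposition 2 (Gaussian equivalence).** *Fix $\gamma<1$, $K$ and $\delta>0$. For large $n$, every $K$-admissible pair satisfies*
$$
\mathbb P\big(|D(a,h)-\mathcal D(a,\|h\|^2)|>\delta\big)\le2e^{-c_K\delta^2n}.
$$
*Moreover, $\langle g_{a,B},h\rangle\to0$ uniformly over such pairs and over $B\in\mathbb O$.*

**Proposition 3 (the Gaussian model).** *For every $\eta\in(0,1/2)$ there is $\varepsilon_0>0$ such that the following hold when $0<\varepsilon\le\varepsilon_0$.*

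*(i) For large $n$, all unit vectors $a$ and all $s\ge0$, we have $\mathcal D(a,s)^2\ge(1-\eta)Ae^{\min\{s,1/2\}/\varepsilon}$.*

*(ii) For each $s\in[0,1/4]$, we have $\limsup\mathcal D(m^{-1/2}\mathbf 1,s)^2\le(1+\eta)Ae^{s/\varepsilon}$.*

**Proof of Theorem 1.** We use Proposition 3 with $\eta/2$ in place of $\eta$.

(a) Given a network $f$, order its neurons so that $|a_1|\ge|a_2|\ge\cdots$. Since $R(f)\ge R_*>0$, we have $1+\|f\|^2\le CR(f)$. Since $\sum_{k\le\sqrt m}1/k\ge\frac12\log m$, some $k\le\sqrt m$ satisfies $ka_k^2\le CR(f)/\log m$. Let $f_{\rm top}$ consist of the affine term and the first $k$ neurons. Put
$$
h=\frac{y-f_{\rm top}}{\sqrt{R(f)}},\qquad a'=\frac{(0,\dots,0,a_{k+1},\dots,a_m)}{\sqrt{R(f)}},\qquad u=|a'|^2,\qquad v=\|h\|^2 .
$$
The pair $(a',h)$ is $C$-admissible, with $\dim H\le k+d_*+1$. By construction,
$$
\hat R(f)/R(f)\ge D(a',h)^2,\qquad v\ge R_*/R(f).
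$$
Since $\|h-g_{a',B}\|=1$, the last claim of Proposition 2 gives $u+v=1+o(1)$, uniformly in $f$.

The pairs that arise are described by $O(\sqrt m\,d)$ parameters in a Euclidean ball of radius $m^{O(1)}$. W.h.p. the data matrix has operator norm at most $2\sqrt n$ and $\|y\|_n\le C$. On this event $D(a',h)$ is $m^{O(1)}$-Lipschitz in the parameters, and by (2) so is $\mathcal D(a',v)$. Hence, for fixed $\delta$, a subfamily of $\exp(O(\sqrt m\,d\log m))=e^{o(n)}$ pairs approximates both quantities to accuracy $\delta$. Proposition 2 and a union bound give, w.h.p. and for all $f$,
$$
\hat R(f)/R(f)\ge\mathcal D(a',v)^2-o(1).
$$

Suppose first that $v\le u/2$. By Proposition 3(i),
$$
\frac{\hat R(f)}{R(f)}\ge(1-\eta)A(1-v)\exp\Big(\frac{v}{\varepsilon(1-v)}\Big).\tag{3}
$$
The right side increases with $v$, so we may replace $v$ by $R_*/R(f)$. This gives $\hat R(f)\ge(1-\eta)E(U(f))$. The claim follows because $E$ decreases on $(0,R_*/\varepsilon]$.

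Suppose next that $v>u/2$. If $u$ is below a small constant, (2) and $\mathcal D(0,v)=\sqrt v$ give $\mathcal D(a',v)\ge1/2$. Otherwise we use Proposition 3(i). By (1), $Ae^{1/(2\varepsilon)}\le1$ for small $\varepsilon$, so in both cases
$$
\hat R(f)\ge c\,R(f)Ae^{1/(2\varepsilon)}.\tag{4}
$$
For small $\varepsilon$ this exceeds $5R(f)Ae^{1/(5\varepsilon)}$, which is at least $E(\max\{U(f),5R_*\})$.

(b) Fix $\delta>0$ and a network $f_0$ of fixed width $m_0$, on the first $d_0\ge d_*$ coordinates, with $R(f_0)\le R_*+\delta$. Regard these coordinates as part of $\zeta$. Apply Propositions 2 and 3(ii) to the remaining $d-d_0$ coordinates and $m-m_0$ neurons, with $a=(m-m_0)^{-1/2}\mathbf 1$ and $h=(y-f_0)/\sqrt U$. Here $s=R(f_0)/U\le1/4$ for small $\delta$.

W.h.p. we obtain a network $f=f_0+\sqrt U g_{a,B}$ with
$$
R(f)=R(f_0)+U,\qquad\hat R(f)\le(1+\eta/2+o(1))\,AUe^{R(f_0)/(\varepsilon U)} .
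$$
Taking $\delta$ small completes the proof. ∎

Theorem 1 determines the diverging part of the regularization path. Let $\omega\ge1$ solve
$$
(\omega-1)e^{\omega}=\frac1{At},\qquad\text{and put}\qquad U_t=\frac{R_*}{\varepsilon\,\omega}.
$$

**Theorem 4.** *For every $\eta>0$ there are $\varepsilon_0>0$ and $C_\eta$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $t\in(0,\infty]$, then w.h.p. $\hat f_t$ exists and*
$$
|R(\hat f_t)-U_t|\le\eta U_t+C_\eta .
$$
*For $t=\infty$, w.h.p. the following hold up to factors between $1-\eta$ and $1+\eta$:*
$$
R(\hat f_\infty)\approx\frac{R_*}{1-\gamma},\qquad\hat R(\hat f_\infty)\approx(1-\gamma)R_*\Big(\frac\gamma\kappa\Big)^{\gamma/(1-\gamma)} .
$$

**Proof.** A minimizer exists because $\mathbb O$ is compact and, by Theorem 1(a), $\hat R(f)\to\infty$ as $\|f\|\to\infty$.

Let $\Phi(U)=E(U)+U/t$. For $z>0$, the equation for $\omega$ gives
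$$
\frac{\Phi(zU_t)}{\Phi(U_t)}=z\Big(1+\frac{e^{\omega(1/z-1)}-1}{\omega}\Big)\ge ze^{1/z-1}.\tag{5}
$$
The inequality holds because the fraction is nondecreasing in $\omega$. The right side has its unique minimum $1$ at $z=1$, and it diverges as $z\to0$ or $z\to\infty$.

Apply Theorem 1 with a small accuracy $\delta$, and let $\bar U=\max\{U(\hat f_t),5R_*\}$. Every network satisfies $\big|\|f\|-\sqrt{R(f)}\big|\le\|y\|$. Comparing $\hat f_t$ with the network of Theorem 1(b), we get for each fixed $U\ge5R_*$, w.h.p.,
$$
(1-\delta)\Phi(\bar U)\le(1+3\delta)\Phi(U)+C_\delta/t .
$$
Put $M=\max\{5R_*,C_\delta/\delta\}$. For $U\ge M$ this gives $\Phi(\bar U)\le(1+C\delta)\Phi(U)$.

If $U_t\ge M$, take $U=U_t$. By (5), $|\bar U/U_t-1|\le\eta/2$ once $\delta$ is small.

If $U_t<M$, take $U=M$. For small $\varepsilon$ we have $2\le R_*/(\varepsilon M)<\omega$, so $E(M)\le AM(\omega-1)e^\omega=M/t$. Hence $\bar U/t\le\Phi(\bar U)\le CM/t$, and both $\bar U$ and $U_t$ are at most $CM$.

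This proves the first claim, even with $\eta/2$ in place of $\eta$. For $t=\infty$ we have $U_t=R_*/\varepsilon$, which absorbs the additive constant when $\varepsilon$ is small. The training error follows from Theorem 1 and $\min E=E(R_*/\varepsilon)=eAR_*/\varepsilon$. ∎

The path has three regimes. While $t\le\kappa^{\alpha/\varepsilon}$ with a fixed $\alpha<1$, the test error stays bounded as $\varepsilon\to0$. It climbs when $\varepsilon\log t$ approaches $\log\kappa$. Once $t\gg1/A$, it settles at $R_*/\varepsilon$. The next corollary gives the envelope of these curves over all widths.

**Corollary 5.** *Fix $\eta>0$. For all sufficiently large finite $t$ and every $\gamma\in(0,\infty)$, w.h.p.*
$$
R(\hat f_t)\le(1+\eta)\frac{R_*\log t}{\log\kappa}.
$$
*For each such $t$ there is $\gamma<1$ for which, w.h.p., $R(\hat f_t)\ge(1-\eta)R_*\log t/\log\kappa$. In contrast, there is a constant $C$ such that $R(\hat f_t)\le C$ w.h.p. for every $\gamma\ge1$ and every finite $t$.*

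**Proof.** A narrow network is also a wider one, with some outer weights equal to zero.

Let $\gamma\ge1$. By (1), $E(5R_*)\to0$ as $\varepsilon\to0$. Theorem 1(b), applied at a ratio just below $1$, therefore gives a network with $\hat R\le1/t$ and $\|f\|\le C$. Comparing objectives yields $\|\hat f_t\|\le C$, which proves the last claim.

Now fix a small $\delta$, and take $\varepsilon_0\le\delta/2$ small enough for Theorems 1 and 4 with accuracy $\delta$. If $\gamma\le1-\varepsilon_0$, apply Theorem 1(a) at the ratio $1-\varepsilon_0$. Together with $\hat R(\hat f_t)\le\|y\|_n^2$, it bounds $R(\hat f_t)$ independently of $t$.

It remains to treat $0<\varepsilon\le\varepsilon_0$. Put $\varepsilon_t=\log\kappa/\log t$. If $\varepsilon\ge(1-\delta)\varepsilon_t$, then $U_t\le R_*/((1-\delta)\varepsilon_t)$. Otherwise $e^{2\omega}\ge1/(At)$ and (1) give
$$
2\varepsilon\omega\ge\gamma\log\kappa-\varepsilon\log t\ge\tfrac\delta2\log\kappa ,
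$$
so $U_t\le C/\delta$. Theorem 4 now gives the upper bound.

For the lower bound take $\varepsilon=(1+\delta)\varepsilon_t$. By (1), $At\to\infty$ as $t\to\infty$. Hence $\omega\to1$, and Theorem 4 applies again. ∎

**Remark 6.** The least squares solution learns nearly optimal features even at the top of the peak. Since $\hat R(\hat f_\infty)\le(1+\eta)eAR_*/\varepsilon$, case (4) is excluded for small $\varepsilon$. From (3) and $e^z\ge ez$ we get $\hat R(\hat f_\infty)\ge(1-\eta)eA\,R(f_{\rm top})/\varepsilon$. Therefore $R(f_{\rm top})\le\frac{1+\eta}{1-\eta}R_*$. Keeping the affine term and a suitable number $k\le\sqrt m$ of the largest neurons removes the peak.

## 5 Discussions

We have shown that a network with trained inner weights resonates at $md\approx n$, and that the peak builds up logarithmically along the regularization path. Three questions remain open.

One is what gradient descent does. Theorem 1(a) holds at every point of every training trajectory in our class of networks. So any algorithm that comes within a constant factor of the optimal training error incurs a test error of order $R_*/(1-\gamma)$. However, Theorem 1(b) is an existence statement, and we do not know whether an efficient algorithm can find such networks.

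Another is the role of orthonormality. The constraint removes only $o(md)$ parameters, and independent random unit weights satisfy it approximately when $m\ll d$. It does rule out nearly parallel neurons with large cancelling outer weights. Their outputs need not be Gaussian, and our proof does not cover them.

The last concerns the order of limits. We let $n\to\infty$ before $\gamma\to1$ or $t\to\infty$. The results therefore do not describe the window $1-\gamma=o(1)$ at finite $n$.

## Appendix A. Reduction to the Gaussian model

In both appendices $\gamma<1$. We write $g_B=g_{a,B}$ when $a$ is fixed.

### A.1 Uniform estimates

Let $\xi(q)=\sum_{k\ge2}\hat\sigma_k^2q^k$. For unit vectors $b,b'$ with $q=b^Tb'$,
$$
\mathbb E\,\sigma(b^Tx)\sigma(b'^Tx)=\xi(q),\qquad\mathbb E\,\sigma'(b^Tx)\sigma'(b'^Tx)=\xi'(q).
$$
Assumption 3.1 gives
$$
|\xi(q)|\le q^2,\qquad|\xi'(q)|\le\kappa|q|,\qquad\kappa-\xi'(q)\le C(1-q)^{1/4}.\tag{6}
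$$
For the last bound, use $1-q^{k-1}\le(k(1-q))^{1/4}$ on $[0,1]$. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Lemma 7.** *For $|a|\le1$ and $B,B'\in\mathbb O$,*
$$
\|g_B-g_{B'}\|^2\le(\kappa+2)\sum_ja_j^2|b_j-b_j'|^2,\qquad\|g_B-g_{B'}\|_{\psi_2}\le C\|B-B'\|_{\rm op}.
$$

**Proof.** With $Q=B^TB'$,
$$
\|g_B-g_{B'}\|^2=2\sum_ja_j^2(1-\xi(Q_{jj}))-2\sum_{j\ne l}a_ja_l\xi(Q_{jl}).\tag{7}
$$
The rows and columns of $Q$ have norm at most one. By (6) and $2|a_ja_l|\le a_j^2+a_l^2$, the right side is at most $2\sum_ja_j^2[\kappa(1-Q_{jj})+1-Q_{jj}^2]$. This gives the first bound.

Each $g_B$ is centered and $C$-Lipschitz, so for the second bound we may assume $\|B-B'\|_{\rm op}\le1/2$. Let $B_s\in\mathbb O$ be the polar factor of $(1-s)B+sB'$. Then $\|\dot B_s\|_{\rm op}\le C\|B-B'\|_{\rm op}$.

Fix $s$, and let $z$ be the coordinates of $x$ in an orthonormal basis that begins with the columns of $B_s$. In this basis $\dot B_s$ has zero diagonal, so
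$$
\frac{d}{ds}g_{B_s}(x)=4\,\mathbb E_I\sum_{j\in I,\ j\le m}\ \sum_{l\notin I}a_j\sigma'(z_j)(\dot B_s)_{lj}z_l ,
$$
where $I$ is a uniform random subset of $\{1,\dots,d\}$. Given $I$ and $(z_j)_{j\in I}$, the double sum is a centered Gaussian variable with variance at most $C\|\dot B_s\|_{\rm op}^2$. Average over $I$ and integrate over $s$. ∎

**Lemma 8.** *Let $T$ be either $G$, with the norm $N=\|\cdot\|$, or evaluation on the training set, with $N=\|\cdot\|_{\psi_2}$. Let $\mathcal S$ be a set of functions on which $N\le r$. Suppose that $\mathcal S$ has a $\delta$-net of size $(2+1/\delta)^{C_0n}$ for each $\delta\le r$. Then, with probability at least $1-e^{-n}$,*
$$
\sup_{f\in\mathcal S}\|Tf\|_n\le C(C_0)\,r\sqrt{\log(2+1/r)} .
$$

Here we take the continuous version of $G$. We use evaluation only on uniformly Lipschitz families, where it is continuous.

**Proof.** The coordinates of $Tf$ are independent and sub-Gaussian. Hence $\mathbb P(\|Tf\|_n>CzN(f))\le e^{-nz^2}$ for $z\ge1$. Apply this to the points of the coarsest net and to the links between successive nets of mesh $2^{-l}r$, with $z^2=C(l+\log(2+1/r))$. Then sum over $l\ge0$. ∎

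The set $\mathbb O$ has operator norm $\delta$-nets of size $(1+2/\delta)^{md}$. The two lemmas and Gaussian concentration therefore give $\mathbb E\sup_B\|Gg_{a,B}\|_n\le C|a|$. Since $g_{a,B}$ is linear in $a$, this proves (2).

### A.2 Proof of Proposition 2

**Step 1: finitely many weight matrices.** Fix $k$ and let $B^1,\dots,B^k\in\mathbb O$. Choose a subspace $H'$ with $\dim H'=\dim H$ that is orthogonal to $H$ and to the columns of all the $B^l$. Let $O$ be an orthogonal involution that exchanges $H$ and $H'$ and fixes their common orthogonal complement.

The columns of $OB^l$ are orthogonal to $H$, and $\|O-I\|_F^2=4\dim H$. By Lemma 7 and admissibility, $\|g_{B^l}-g_{OB^l}\|\to0$. The vector $(g_{OB^l})_{l\le k}$ is centered, is independent of $h$, and has the same covariance as $(g_{B^l})_{l\le k}$. In particular $\langle g_B,h\rangle\to0$.

We use the theorem of Peccati and Tudor (2005). It states that a random vector whose components lie in fixed Wiener chaoses converges to a Gaussian vector, provided that its covariance converges and each component converges to a Gaussian variable.

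Each Hermite component of $g_{OB^l}$ is a weighted sum of i.i.d. variables, with weights tending to zero. It is therefore asymptotically Gaussian. Truncating the Hermite series and passing to subsequences, we conclude that
$$
\big(g_{B^l}(x)-h(x,\zeta)\big)_{l\le k}\quad\text{and}\quad\big((Gg_{B^l})_1-h(x,\zeta)\big)_{l\le k}\tag{8}
$$
have laws at bounded-Lipschitz distance $o(1)$. Here $G$ is independent of $(x,\zeta)$. The argument applies to arbitrary sequences, so the convergence is uniform in $a$, $h$ and the $B^l$.

**Step 2: replacing the samples.** Let $r_i(B)$ denote either $g_B(x_i)-h(x_i,\zeta_i)$ or $(Gg_B)_i-h(x_i,\zeta_i)$. Let $\mathcal N$ be an operator norm net of $\mathbb O$ with a small fixed mesh, so that $\log|\mathcal N|=O(n)$. By Lemmas 7 and 8, restricting $\min_B\|r(B)\|_n$ to $\mathcal N$ changes it w.h.p. by an amount that vanishes with the mesh. This holds in both models.

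Fix $\beta,M>0$ and put $\ell(r)=\min\{r^2,M\}$. Define
$$
F=-\frac1{\beta n}\log\sum_{B\in\mathcal N}\exp\Big(-\beta\sum_i\ell(r_i(B))\Big).
$$
Write $\langle\cdot\rangle$ for the associated Gibbs average, and $\langle\cdot\rangle_i$ for the one that omits sample $i$.

Replace the samples of one model by those of the other, one at a time. The $i$-th replacement changes $\beta n\,\mathbb EF$ only through $\mathbb E\log\langle e^{-\beta\ell(r_i)}\rangle_i$. The argument of this logarithm lies in $[e^{-\beta M},1]$, where the logarithm is a uniform limit of polynomials.

The $k$-th power of the argument is an average of $\prod_le^{-\beta\ell(r_i(B^l))}$ over $B^1,\dots,B^k$, with weights independent of sample $i$. By (8), its expectation changes by $o(1)$. Summing over $i$, we find that $\mathbb EF$ differs by $o(1)$ between the two models.

**Step 3: removing the truncation.** In either model,
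$$
F\le\min_{B\in\mathcal N}\|r(B)\|_n^2\le F+\frac{\log|\mathcal N|}{\beta n}+\frac1n\sum_i\big\langle(r_i^2-M)_+\big\rangle .
$$
The weight $e^{-\beta\ell(r_i)}$ is nonincreasing in $|r_i|$, while $(r_i^2-M)_+$ is nondecreasing. Chebyshev's association inequality gives
$$
\mathbb E\big\langle(r_i^2-M)_+\big\rangle\le\mathbb E\big\langle(r_i^2-M)_+\big\rangle_i\le\max_B\mathbb E\,r_i(B)^4/M\le C_K/M .
$$
Taking $\beta$ and $M$ large shows that $\mathbb E\min_{\mathcal N}\|r\|_n^2$ differs by $o(1)$ between the models.

Each minimum of $\|r(B)\|_n$, over $\mathcal N$ or over $\mathbb O$, is a $C_K/\sqrt n$-Lipschitz function of the underlying Gaussian variables, so it concentrates. Letting the mesh tend to zero, the expected minima over $\mathbb O$ also differ by $o(1)$.

In the Gaussian model this expectation is $\mathcal D(a,\|h\|^2)+o(1)$, by rotation invariance in $\mathbb R^n$ and the concentration of $\|h\|_n$. Gaussian concentration of $D(a,h)$ gives the stated tail bound. ∎

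## Appendix B. Solution of the Gaussian model

Fix a unit vector $a$. Put $h=\sqrt s\,\mathbf 1$ and $D^G=\min_B\|Gg_B-h\|_n$, so that $\mathcal D(a,s)=\mathbb ED^G$.

We will use a number $\rho$ with $A/2\le\rho^2\le2Ae^{1/(2\varepsilon)}$. By (1) and $\log\kappa>1/2$, we have $e^{-C/\varepsilon}\le\rho\le e^{-c/\varepsilon}$ for small $\varepsilon$. Put $\theta=\rho^{0.9}$. The symbol $\iota$ denotes any quantity with $\limsup_n|\iota|\le e^{-c/\varepsilon}$ for small $\varepsilon$.

If $P/n\to\gamma$, Stirling's formula gives
$$
\frac1n\log\frac{n!}{(n-P)!\,n^P}\longrightarrow-\gamma-\varepsilon\log\varepsilon.\tag{9}
$$

### B.1 Local linearization

A *chart* is a pair $(H,V)$, where $H\subset\mathbb R^d$ is a subspace with $m\le\dim H\le2m$, and $V=[v_1,\dots,v_m]\in\mathbb O$ has its columns in $H$. Let $\Pi$ be the projection on $H^\perp$. The matrices $\Delta=[\Delta_1,\dots,\Delta_m]$ with columns in $H^\perp$ form a space of dimension $P=m(d-\dim H)=(\gamma+o(1))n$. On this space define
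$$
L\Delta=\sum_ja_j\sigma'(v_j^Tx)\,\Delta_j^Tx,\qquad J=GL .
$$

Since $\xi'(0)=0$, we have $\|L\Delta\|^2=\kappa\sum_ja_j^2|\Delta_j|^2$. So $J$ is an $n\times P$ matrix of independent centered Gaussians, with variance $\kappa a_j^2$ in the columns that belong to neuron $j$. Also, $L\Delta$ is orthogonal to every function of the projection of $x$ on $H$. Hence $J$ is independent of the images under $G$ of all such functions.

Say that $B\in\mathbb O$ *lies in the chart* if
$$
\|\Pi B\|_{\rm op}\le\theta\quad\text{and}\quad\|g_B-g_V-L\Pi B\|\le C_1\theta^{5/4}.
$$

**Lemma 9.** *For a suitable constant $C_1$, the following hold.*

*(i) If $\Delta$ has columns in $H^\perp$ and $\|\Delta\|_{\rm op}\le\theta$, then $V(I-\Delta^T\Delta)^{1/2}+\Delta$ lies in the chart $(H,V)$.*

*(ii) For each $H$ there are $e^{o(n)}$ charts $(H,V)$ that together contain every $B\in\mathbb O$ with $\|\Pi B\|_{\rm op}\le\theta$.*

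**Proof.** (i) Let $S=(I-\Delta^T\Delta)^{1/2}$ and $B=VS+\Delta$. Then $V^TB=S$, $\|S-I\|_{\rm op}\le\theta^2$, and $1-S_{jj}\le|\Delta_j|^2/2+\theta^4$. By (6) and (7),
$$
\|g_B-g_V\|^2\le\|L\Delta\|^2+C\theta^4 .
$$
Gaussian integration by parts in the directions $\Delta_j$ gives
$$
\langle g_B-g_V,L\Delta\rangle=\sum_{j,l}a_ja_l\,\xi'(S_{jl})(\Delta^T\Delta)_{jl}.
$$
By (6) and the Cauchy–Schwarz inequality, the terms with $j\ne l$ sum to at most $\kappa\theta^4$ in absolute value. The diagonal terms sum to at least $\|L\Delta\|^2-C\theta^{5/2}$. Expanding the square gives $\|g_B-g_V-L\Delta\|^2\le C\theta^{5/2}$.

(ii) Let $\Delta=\Pi B$. The polar decomposition of $(I-\Pi)B$ gives $B=V'S+\Delta$, where $V'\in\mathbb O$ has columns in $H$. Such matrices $V'$ have an operator norm $\theta^2$-net of size $(3/\theta^2)^{2m^2}=e^{o(n)}$. By Lemma 7, replacing $V'$ with a net point changes $g_B$ by at most $C\theta^2$. Now apply (i). ∎

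Consider any deterministic list of at most $\theta^{-2n}$ charts. By Lemma 7, the functions $g_B-g_V-L\Pi B$ and $L\Pi B$ arising from this list satisfy the covering condition of Lemma 8. Their norms are at most $C\rho^{1.125}$ and $C\rho^{0.9}$, respectively. So for small $\varepsilon$, w.h.p. every $B$ in a listed chart satisfies
$$
\|Gg_B-Gg_V-J\Pi B\|_n\le\rho^{1.1},\qquad\|J\Pi B\|_n\le\rho^{0.8}.\tag{10}
$$

### B.2 The lower bound

We prove Proposition 3(i). Let $\bar s=\min\{s,1/2\}$ and $\rho^2=(1-\eta/2)Ae^{\bar s/\varepsilon}$.

By Rogers and Zong (1997), a symmetric convex body $\mathcal K\subset\mathbb R^N$ is covered by at most $(1+1/\theta)^N(N\log N+N\log\log N+5N)$ translates of $\theta\mathcal K$. Apply this to the operator norm ball of $\mathbb R^{d\times m}$. For each center, let $H$ be an $m$-dimensional subspace containing its columns. Every $B$ in that translate has $\|\Pi B\|_{\rm op}\le\theta$. By Lemma 9(ii), $\mathbb O$ is covered by $(1+1/\theta)^{md}e^{o(n)}$ charts.

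Suppose that (10) holds and $D^G\le\rho$. Put $\rho_1=\rho+\rho^{1.1}$. Then, in some chart,
$$
h-Gg_V=J\Delta+z,\qquad\|\Delta\|_F^2\le\theta^2m,\qquad|z|^2\le n\rho_1^2,\qquad\|Gg_V\|_n^2\ge\bar s-\iota .
$$
Since $\gamma+\varepsilon=1$, the first three conditions place $h-Gg_V$ in the ellipsoid $\{u:u^T\Sigma^{-1}u\le n\}$, where
$$
\Sigma=\alpha JJ^T+\beta I,\qquad\alpha=\frac{\theta^2m}{\gamma n},\qquad\beta=\frac{\rho_1^2}{\varepsilon}.
$$
This ellipsoid has volume at most $(2\pi e)^{n/2}(\det\Sigma)^{1/2}$. The vector $Gg_V$ is standard Gaussian and independent of $J$. So for a given chart, the four conditions hold with probability at most
$$
e^{n(1-\bar s+\iota)/2}\,(\mathbb E\det\Sigma)^{1/2}.
$$

Expand $\det\Sigma$ in squared minors of $J$ by the Cauchy–Binet formula. A $k\times k$ minor has second moment $k!$ times the product of its column variances. The column variances average to $\kappa/m$, so Maclaurin's inequality gives
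$$
\mathbb E\det\Sigma\le\sum_{k=0}^P\frac{n!}{(n-k)!}\binom Pk\Big(\frac{\alpha\kappa}m\Big)^k\beta^{n-k}\le\frac{n!}{(n-P)!}\,\beta^{n-P}\Big(\frac{\alpha\kappa}m+\frac\beta{n-P}\Big)^P .
$$
The last bracket equals $(1+\iota)\kappa\theta^2/(\gamma n)$.

Now sum over the charts, and use (9) and (1). The resulting bound on the probability is $e^{n\Lambda/2}$, where
$$
\begin{aligned}
\Lambda&=\gamma\log\theta^{-2}+1-\bar s-\gamma-\varepsilon\log\varepsilon+\varepsilon\log\frac{\rho^2}\varepsilon+\gamma\log\frac{\kappa\theta^2}\gamma+\iota\\
&=\varepsilon\log\frac{\rho^2}A-\bar s+\iota=\varepsilon\log(1-\eta/2)+\iota .
\end{aligned}
$$
This is negative for small $\varepsilon$. Hence $D^G>\rho$ w.h.p., uniformly in $a$ and $s$, which proves (i). ∎

### B.3 The upper bound

We prove Proposition 3(ii). Now $a=m^{-1/2}\mathbf 1$ and $s\le1/4$. Put
$$
\rho^2=(1+\eta/2)Ae^{s/\varepsilon},\qquad\tau=\rho^2/\varepsilon .
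$$
Let $\mu$ be the uniform law on $\mathbb O$, and let $p_\tau$ be the density of $N(0,\tau I_n)$. Define
$$
Z=\int Z_B\,\mu(dB),\qquad Z_B=\frac{p_\tau(Gg_B-h)}{p_{1+\tau}(h)} .
$$
Note that $\mathbb EZ_B=1$.

Define the planted law $\mathbb Q$ by drawing $B_0\sim\mu$ and then tilting the law of $G$ by $Z_{B_0}$. Under $\mathbb Q$, the marginal law of $G$ has density $Z$. Given $B_0$, the residual $r=Gg_{B_0}-h$ has law $N(-\frac\tau{1+\tau}h,\frac\tau{1+\tau}I)$. The restriction of $G$ to $g_{B_0}^\perp$ keeps its law and is independent of $r$.

In particular, we can couple $G$ with an untilted copy $G'$ so that w.h.p. $\|Gf-G'f\|_n\le C\|f\|$ for all $f$. Hence (10) remains valid under $\mathbb Q$, for lists of charts that depend only on $B_0$.

We will show that, for every $\delta>0$, w.h.p. under $\mathbb Q$,
$$
D^G\le\rho+2\rho^{1.1}\qquad\text{and}\qquad Z\le e^{\delta n}.\tag{11}
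$$
This suffices. Under the original law, (11) gives $\mathbb P(D^G\le\rho+2\rho^{1.1})\ge e^{-\delta n}/2$. Gaussian concentration gives $\mathbb P(D^G\le\mathbb ED^G-z)\le e^{-nz^2/2}$. Since $\delta$ is arbitrary, $\limsup\mathbb ED^G\le\rho+2\rho^{1.1}$, and (ii) follows for small $\varepsilon$.

**Step 1: a good point near $B_0$.** Use the chart with $V=B_0$ and $H$ its column span, and let $\Delta=-J^+r$. The matrix $J$ has i.i.d. $N(0,\kappa/m)$ entries and is independent of $r$. W.h.p. $\|r\|_n^2\le\tau+o(1)$, and the smallest singular value of $J$ is at least $c\varepsilon\sqrt{n/m}$. Therefore, w.h.p.,
$$
\|r+J\Delta\|_n^2\le\varepsilon\tau+o(1)=\rho^2+o(1),\qquad\|\Delta\|_F\le C\sqrt{\tau m}/\varepsilon .
$$
The direction of $\Delta$ is uniformly distributed, so w.h.p. $\|\Delta\|_{\rm op}\le2\|\Delta\|_F/\sqrt m\le\theta$. Lemma 9(i) and (10) give the first half of (11).

For the second half, call $B$ *near* if $\|(I-B_0B_0^T)B\|_F^2\le\rho^{1.9}m$, and *far* otherwise. Split $Z=Z_{\rm near}+Z_{\rm far}$ accordingly.

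**Step 2: the far part.** Let $\chi=\langle g_B,g_{B_0}\rangle$ and $q_j=|B_0^Tb_j|$. Only powers $k\ge2$ occur in $\xi$, so
$$
|\chi|\le\frac1m\sum_j\xi(q_j)\le\frac1m\sum_jq_j^2 .\tag{12}
$$
In particular, far points have $|\chi|\le1-\rho^{1.9}$. Put $\tilde\chi=\chi/(1+\tau)$. The formula for the bivariate Gaussian density gives
$$
\frac2n\log\mathbb E[Z_BZ_{B_0}]=-\log(1-\tilde\chi^2)+\frac{2s}{1+\tau}\,\frac{\tilde\chi}{1+\tilde\chi}\le-\log(1-\chi^2)+\frac{2s|\chi|}{1+|\chi|}.\tag{13}
$$

We next bound the tail of $|\chi|$ under $\mu$. Given the earlier columns, $b_j$ is uniform on the sphere of a subspace that contains $d-2m$ dimensions orthogonal to $B_0$. So $1-q_j^2$ stochastically dominates a ${\rm Beta}(d/2-m,m)$ variable. The moment of order $-(d/2-2m)$ of that variable is at most $(d/2m)^m$. Hence
$$
\int\prod_j(1-q_j^2)^{-(d/2-2m)}\,d\mu\le(d/2m)^{m^2}=e^{o(n)}.\tag{14}
$$

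If $|\chi|\ge z$, then (12) and Jensen's inequality give
$$
\frac1m\sum_j\log(1-q_j^2)\le\log(1-z)+\frac1m\sum_j\log\frac{1-q_j^2}{1-\xi(q_j)} .
$$
Each ratio on the right is at most $1$, and it tends to $2/\kappa$ as $q_j\to1$. By (12), most $q_j$ are close to $1$ when $z$ is. So there is $z_0<1$, depending only on $\sigma$, such that the last average is at most
$$
\psi(z)=\begin{cases}0,&z<z_0,\\ \log(2/\kappa)+0.001,&z\ge z_0.\end{cases}
$$
We also choose $z_0$ so that $\log(1+z_0)\ge\log2-0.001$. By (14) and Markov's inequality,
$$
\frac2n\log\mu(|\chi|\ge z)\le\gamma\log(1-z)+\gamma\psi(z)+o(1).
$$

Adding (13) at $|\chi|=z$, we obtain the exponent
$$
\Lambda(z)=\varepsilon\log\frac1{1-z}+\gamma\psi(z)-\log(1+z)+\frac{2sz}{1+z}.
$$
For $z<z_0$, the bounds $\log(1+z)\ge z/(1+z)$ and $s\le1/4$ give
$$
\Lambda(z)\le\frac{\varepsilon z}{1-z_0}-\frac z4 .
$$
For $z_0\le z\le1-\rho^{1.9}$, the first term of $\Lambda$ is at most $0.95\,(\varepsilon\log(1/A)-s)$. By (1), for small $\varepsilon$,
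$$
\Lambda(z)\le-0.05\,(\log\kappa-s)+0.003<0 .
$$
So $\Lambda\le0$ on $[0,1-\rho^{1.9}]$ when $\varepsilon$ is small. Cut this interval into short pieces and use the uniform continuity of the bound (13). We get $\mathbb E_{\mathbb Q}Z_{\rm far}\le e^{o(n)}$, and Markov's inequality gives $Z_{\rm far}\le e^{\delta n}/2$ w.h.p.

**Step 3: charts for the near part.** Let $k=\lceil4\rho^{0.1}m\rceil$. If $B$ is near, the $(k+1)$-th singular value of $(I-B_0B_0^T)B$ is at most $\theta/2$. Approximate the $d\times k$ matrix of its leading left singular vectors by a point of an operator norm $\theta/2$-net. Let $H$ be spanned by the columns of this net point and of $B_0$. Then $\|\Pi B\|_{\rm op}\le\theta$.

By Lemma 9(ii), the near points are therefore covered by $(5/\theta)^{kd}e^{o(n)}=e^{\iota n}$ charts. Each of them has the columns of $B_0$ in $H$.

Fix such a chart, and put $r_V=Gg_V-h$. Under $\mathbb Q$, the matrix $J$ has i.i.d. $N(0,\kappa/m)$ entries and is independent of $r_V$. The vector $r_V$ is Gaussian, and its covariance is a multiple of $I$ that is at least $\frac\tau{1+\tau}I$. Let $r_V^\perp$ be its component orthogonal to the range of $J$.

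A noncentral $\chi^2_{n-P}$ variable stochastically dominates a central one. So, outside probability $e^{-c\varepsilon^3n}$,
$$
|r_V^\perp|^2\ge(\varepsilon-\varepsilon^2)\tau n,\qquad\|J\|_{\rm op}\le3\sqrt{\kappa n/m}.\tag{15}
$$
For small $\varepsilon$, w.h.p. both (10) and (15) hold in all of these charts.

**Step 4: the integral over a chart.** Let $\Gamma$ be a $d\times m$ matrix of i.i.d. $N(0,1/d)$ entries, conditioned to have all singular values within $3\sqrt{m/d}$ of $1$. The conditioning event has probability at least $1/2$. The polar factor $B$ of $\Gamma$ has law $\mu$, and $\|\Gamma-B\|_F=o(\sqrt m)$.

The density of $\Gamma$ is at most $(d/2\pi e)^{md/2}e^{o(n)}$. The component $(I-\Pi)\Gamma$ lies in a ball of radius $2\sqrt m$, in a space of dimension between $m^2$ and $2m^2$. Integrating it out shows that $\Pi\Gamma$ has density at most
$$
(d/2\pi e)^{P/2}(Cd/m)^{m^2}e^{o(n)}=(d/2\pi e)^{P/2}e^{o(n)} .
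$$

If $B$ lies in the chart, (10) and (15) give $\|Gg_B-h\|_n\ge\|r_V+J\Pi\Gamma\|_n-2\rho^{1.1}$. Use the inequality $(u-v)_+^2\ge(1-\nu)u^2-v^2/\nu$ with $\nu=\rho^{0.1}$. We obtain
$$
\begin{aligned}
\int_{\rm chart}e^{-|Gg_B-h|^2/2\tau}\,\mu(dB)&\le e^{\iota n}\Big(\frac d{2\pi e}\Big)^{P/2}\int_{\mathbb R^P}e^{-(1-\nu)|r_V+J\Delta|^2/2\tau}\,d\Delta\\
&\le e^{\iota n}\Big(\frac{d\tau}e\Big)^{P/2}\det(J^TJ)^{-1/2}\,e^{-(\varepsilon-\varepsilon^2)n/2}.
\end{aligned}
$$

The determinant of a Wishart matrix is a product of independent chi-squared variables, so
$$
\mathbb E\det(J^TJ)^{-1}=(m/\kappa)^P\prod_{i=0}^{P-1}(n-i-2)^{-1}.
$$
Also, $Z_B\le\tau^{-n/2}e^{n(s+\iota)/2}e^{-|Gg_B-h|^2/2\tau}$. Sum over the charts and apply Markov's inequality. By (9) and (1), w.h.p.,
$$
\begin{aligned}
\frac2n\log Z_{\rm near}&\le s-\log\tau+\gamma\log\frac{\gamma\tau}{e\kappa}+\gamma+\varepsilon\log\varepsilon-\varepsilon+\varepsilon^2+\iota\\
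&=s-\varepsilon\log\frac{\rho^2}A+\varepsilon^2+\iota=-\varepsilon\log(1+\eta/2)+\varepsilon^2+\iota .
\end{aligned}
$$
This is negative for small $\varepsilon$. Together with Step 2 it proves the second half of (11), and hence Proposition 3(ii). ∎
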